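# A Short Convergence Proof for Triply Stochastic Gradients on Multiple Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Triply stochastic gradient descent (triply SGD) trains an $l_p$ Multiple Kernel Learning (MKL) model by drawing one data point, one kernel and one random feature per iteration. Li et al (2017) state an explicit $O(1/t)$ bound on its mean squared error. We derive this bound, with slightly better constants, from a linear recursion for the objective value. The proof is self-contained and never expands the iterates. The published statement needs corrections, which we justify by counterexamples. In particular, its hypotheses can only hold for a single kernel. Our proof covers that case with the algorithm unchanged, and any number of kernels once the kernel weights and the scaling are repaired.

## 1 INTRODUCTION

MKL fits a predictor together with a weighting of $m$ base kernels. To avoid forming kernel matrices, Li et al (2017) added kernel sampling to the doubly stochastic gradients of Dai et al (2014). Their main result, Theorem 5.1, bounds the error of the predictor $F_{t+1}$ obtained with step sizes $\theta/t$:

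$$\mathbb E\,|F_{t+1}(x)-F_*(x)|^2\le \frac{2C^2+2\kappa Q_1^2}{t}.\tag{1}$$

In this paper we give a shorter route to (1). The kernel weights are the minimizers in a variational formula for the regularizer. Freezing them for one iteration gives a quadratic upper bound on the objective, and in the corresponding norm the iteration is an ordinary stochastic gradient step with a small bias. Updating the weights can only lower the objective, so their movement never has to be estimated.

The theorem cannot be proved exactly as printed, for two reasons.

First, (1) is false unless we read the printed value of $C$ as $C^2$, require the denominator of $Q_1$ to be positive, and take $t\ge\lfloor\theta\nu\rfloor$, where $\nu$ is the regularization parameter.

Second, the printed assumption A4 is never satisfied when $m\ge2$, and the printed algorithm then need not converge to $F_*$. We do not want to rely on this vacuity. We therefore assume A4 only at the optimum and make three repairs: a floor on the weights, a well-defined norm from which to compute them, and a factor $m$ in the regularizer. None of these repairs changes anything when $m=1$.

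Our contributions are the following:

1. We prove (1), with the three corrections above, in every instance allowed by the printed assumptions. The same proof gives the same constants for the repaired algorithm with any $m$.
2. We show what goes wrong without each correction and repair.

Section 2 fixes notation and reviews earlier analyses. Sections 3 and 4 describe the weights and the algorithm. The proof is in Section 5, the counterexamples are in Section 6, and Section 7 concludes.

## 2 PRELIMINARIES

### 2.1 MULTIPLE KERNEL LEARNING

Let $k_1,\dots,k_m$ be kernels with reproducing kernel Hilbert spaces (RKHS) $\mathcal H_1,\dots,\mathcal H_m$. For $h=(h_1,\dots,h_m)$ in $\mathcal H=\prod_r\mathcal H_r$, put

$$h(x)=\sum_r h_r(x),\qquad \|h_r\|^2=m\|h_r\|_{\mathcal H_r}^2,\qquad \|h\|^2=\sum_r\|h_r\|^2 .$$

Then $h(x)=\langle h,K_x\rangle$, where $K_x=(k_r(x,\cdot)/m)_{r}$ and $\|K_x\|^2=\frac1m\sum_rk_r(x,x)$.

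Fix $\nu>0$ and $p>1$, and let $q=2p/(p+1)\in(1,2)$. The $l_p$ MKL problem (Xu et al, 2010; Kloft et al, 2011) is

$$\min_{h\in\mathcal H}\ \mathbb E_{(x,y)}\,l(h(x),y)+\frac\nu2\Psi(h),\qquad \Psi(h)=\Big(\sum_r\|h_r\|^q\Big)^{2/q}.\tag{2}$$

Let $h_*$ be its solution and $F_*(x)=h_*(x)$. The factor $m$ in the norm accounts for each kernel being drawn with probability $1/m$. Thus (2) is problem (11) of Li et al with regularization parameter $m\nu$.

### 2.2 RANDOM FEATURE APPROXIMATION

As in Rahimi and Recht (2007), each kernel is given in the form

$$k_r(x,x')=\mathbb E_{\omega\sim\mathbb P_r}[\phi_\omega(x)\phi_\omega(x')].$$

The functions $\phi_\omega$ need not belong to $\mathcal H_r$.

### 2.3 EARLIER CONVERGENCE ANALYSES

Dai et al (2014) compare the predictor with a companion sequence that stays in the RKHS, and we keep this idea. They expand both sequences over all past iterations and estimate the resulting products of step sizes. They then solve a recursion, containing a square root, for the squared distance to the optimum.

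Li et al (2017) follow this plan, adding index sets for the visits to each kernel and two sequences of weights. Our proof needs none of these expansions, products or index sets. It has one sequence of weights, and its recursion is linear. This comparison is based on their main text, as we have not seen the appendix to which they defer the details.

The descent argument we use instead is standard under the Polyak–Łojasiewicz inequality (Karimi et al, 2016). It has been applied to biased gradients (Ajalloeian and Stich, 2020) and to biased preconditioned gradients (Surendran et al, 2024). Geng et al (2019) track the objective along the companion sequence to prove stationarity in a non-convex problem. We use the method of these works, but none of their theorems.

## 3 FUNCTIONAL GRADIENTS FOR $l_p$ MKL

Fix $C_q\ge m^{1/p}$ and define the set of weights

$$\mathcal W=\Big\{\beta\in[1/C_q,1]^m:\ \sum_r\beta_r^p\le1\Big\}.$$

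For $\beta\in\mathcal W$, write $\beta u=(\beta_ru_r)_r$ and $\langle u,v\rangle_\beta=\sum_r\langle u_r,v_r\rangle/\beta_r$. Then

$$\|u\|^2\le\|u\|_\beta^2\le C_q\|u\|^2,\qquad \|\beta u\|_\beta\le\|u\|,\qquad u(x)=\langle u,\beta K_x\rangle_\beta.\tag{3}$$

Let

$$N(h)=\min_{\beta\in\mathcal W}\|h\|_\beta,\qquad R(h)=\mathbb E_{(x,y)}\,l(h(x),y)+\frac\nu2N(h)^2,$$

and let $\beta(h)$ attain the minimum. We take $\beta_r(0)=m^{-1/p}$. For $h\neq0$ one has $\beta_r(h)=\max\{1/C_q,\tau\|h_r\|^{2-q}\}$, with $\tau$ chosen so that $\sum_r\beta_r^p=1$, but the proof uses only minimality. Norms of this type are studied by Micchelli and Pontil (2005) and, with box constraints, by McDonald et al (2016).

Li et al use the weights $1/\psi_r(h)$, where

$$\psi_r(h)=\Big[\frac{\sum_s\|h_s\|^q}{\|h_r\|^q}\Big]^{(2-q)/q}.$$

These satisfy $\sum_r\psi_r^{-p}=1$. Hölder's inequality gives $\Psi(h)\le\|h\|_\beta^2$ whenever $\sum_r\beta_r^p\le1$, with equality at $\beta_r=1/\psi_r(h)$. Hence $N^2\ge\Psi$ everywhere, and

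$$\max_r\psi_r(h)\le C_q\quad\Longrightarrow\quad N(h)^2=\Psi(h),\quad\beta_r(h)=1/\psi_r(h).\tag{4}$$

So the floor $1/C_q$ has no effect at any point where their assumption A4 holds.

The next fact is classical for $\Psi$ (see Kakade et al, 2012). A change of variables proves it for $N^2$.

**Lemma 3.1** *The function $N(h)^2-(q-1)\|h\|^2$ is convex.*

**Proof:** Put $c=q-1=\frac{p-1}{p+1}$ and substitute $1/w_r=1/\beta_r-c$. The function becomes $\min_w\sum_r\|h_r\|^2/w_r$. The sum is jointly convex in $(h,w)$, so it suffices to show that $w$ ranges over a convex set.

That set is a box intersected with $\{\sum_r\beta_r^p\le1\}$, where $\beta_r=w_r/(1+cw_r)$ increases with $w_r$. We have

$$\frac{d\beta_r^p}{dw_r}=p\beta_r^{p-1}(1-c\beta_r)^2 .$$

The logarithmic derivative of the right side with respect to $\beta_r$ is $\frac{(p-1)(1-\beta_r)}{\beta_r(1-c\beta_r)}\ge0$. Thus $\beta_r^p$ is convex in $w_r$, and the set is convex. □

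## 4 TRIPLY STOCHASTIC GRADIENT DESCENT

From now on, a subscript $t$ denotes the iteration.

**Algorithm 1.** Start from $F_1=0$ and $h_1=0$. For $t=1,2,\dots$:

1. Independently of the past, draw $(x_t,y_t)$. Independently of these, draw a uniform $r_t\in\{1,\dots,m\}$ and $\omega_t\sim\mathbb P_{r_t}$.
2. Set $\gamma_t=\theta/t$, $s_t=l'(F_t(x_t),y_t)$ and $\beta_t=\beta(h_t)$.
3. Update

$$F_{t+1}=(1-\nu\gamma_t)F_t-\gamma_ts_t\,\beta_{t,r_t}\,\phi_{\omega_t}(x_t)\phi_{\omega_t}(\cdot),\tag{5}$$

$$h_{t+1}=(1-\nu\gamma_t)h_t-\gamma_ts_t\,\beta_tZ_t,\qquad Z_t=K_{x_t}.\tag{6}$$

Equation (5) is update (16) of Li et al. The weights are computed from the companion $h_t$ because the components of $F_t$ may have no RKHS norm. When $m=1$ we have $\beta_t=1$, and $h_t$ appears only in the analysis. When $m\ge2$, maintaining its block norms requires the past inputs and $O(mt)$ kernel evaluations at step $t$.

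The proof uses only that $Z_t$ is an $\mathcal H$-valued function of $(x_t,r_t,\omega_t)$ with

$$\mathbb E_{r_t,\omega_t}Z_t=K_{x_t},\qquad\|Z_t\|^2\le\kappa,\tag{7}$$

where $\kappa$ is the kernel bound in A3 below. It therefore also covers two other choices, each supported on block $r_t$:

- The choice $k_{r_t}(x_t,\cdot)$ gives the companion update (17) of Li et al. It costs $O(t)$ evaluations per step, and $\kappa$ is replaced by $m\kappa$.
- The choice $\phi_{\omega_t}(x_t)\phi_{\omega_t}(\cdot)$ computes the weights from the predictor itself. It is available when these functions have bounded RKHS norms, with $\kappa$ enlarged to satisfy (7).

## 5 ANALYSIS

We make the following assumptions.

**A1.** The loss $l(u,y)$ is convex in $u$, its derivative $l'$ is $L$-Lipschitz in $u$, and $\mathbb E|l(0,y)|<\infty$.

**A2.** $|l'(u,y)|\le M$ for all $u,y$.

**A3.** $|k_r(x,x')|\le\kappa$ and $|\phi_\omega(x)\phi_\omega(x')|\le\phi$ for all $r,\omega,x,x'$.

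**A4.** Either $h_*=0$, or $\psi_r(h_*)\le C_q$ for all $r$.

Convexity and finiteness of the objective are implicit in Li et al, who impose the bound in A4 on all tuples. By (4), $R$ is at least the objective in (2) and equals it at $h_*$. Therefore $h_*$ minimizes $R$. This is our only use of A4.

**Theorem 5.1 (Convergence in Expectation)** *Let $\nu'=\frac{\nu(p-1)}{2pC_q}$. Suppose that $\theta\nu\in(1,2)\cup\mathbb Z_+$ and $2\nu'\theta>1$. Define*

$$C^2=4(\kappa+\phi)^2M^2\theta^2,\qquad Q_0=2\sqrt2\,\kappa^{1/2}LM(\kappa+\phi)\theta^2,$$

$$Q=\frac{Q_0+\sqrt{Q_0^2+(2\nu'\theta-1)\kappa M^2(1+\nu\theta)^2\theta^2}}{2\nu'\theta-1}.$$

*Then for every $x$ and every $t\ge\lfloor\theta\nu\rfloor$,*

$$\mathbb E\,|F_{t+1}(x)-F_*(x)|^2\le\frac{C^2+2\kappa Q^2}{t}.$$

**Remarks.** The constant of Li et al is $Q_1=\max\{\|F_*\|_{\mathcal H},Q\}$, so the theorem implies (1). For $\theta\nu\in(1,2)$ it covers all $t\ge1$.

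We abbreviate

$$a=\theta\nu,\quad n=\lfloor a\rfloor,\quad \sigma=M\sqrt\kappa,\quad \mu=\nu(q-1),\quad b=2\nu'\theta=\frac{2\mu\theta}{qC_q},$$

$$B=\tfrac14\theta\kappa L^2C^2+\tfrac94(\nu+L\kappa)\theta^2\sigma^2 .$$

Since $b>1$, $q<2$ and $C_q\ge1$, we have

$$1<b<a<n+1,\qquad \frac q{q-1}<2a\le4n.\tag{8}$$

**Proof:** Use $(u+v)^2\le4u^2+\frac43v^2$ and $\|K_x\|^2\le\kappa$, followed by Lemmas 5.2 and 5.3 below:

$$\begin{aligned}\mathbb E|F_{t+1}(x)-F_*(x)|^2&\le4\,\mathbb E|F_{t+1}(x)-h_{t+1}(x)|^2+\tfrac43\kappa\,\mathbb E\|h_{t+1}-h_*\|^2\\&\le\frac1t\Big(C^2+2\kappa\cdot\frac{4B}{3\mu(b-1)}\Big).\end{aligned}$$

This is already an explicit $O(1/t)$ bound. The arithmetic in the appendix shows that $\frac{4B}{3\mu(b-1)}\le Q^2$. □

**Lemma 5.2** *For every $x$ and $t\ge n$,*

$$\mathbb E|F_{t+1}(x)-h_{t+1}(x)|^2\le\frac{C^2}{4nt},\qquad \nu N(h_{t+1})\le\Big(1+\frac1t\Big)\sigma .$$

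*Moreover, $\nu N(h_{n+1})\le a\sigma/n$.*

**Proof:** Let $\varepsilon_t=\mathbb E|F_t(x)-h_t(x)|^2$. Evaluated at $x$, the last terms of (5) and (6) have the same mean over $(r_t,\omega_t)$. They differ by at most $\gamma_tM(\phi+\kappa)=C/(2t)$. Also $N(h_{t+1})\le\|h_{t+1}\|_{\beta_t}$, and $\|s_t\beta_tZ_t\|_{\beta_t}\le\sigma$ by (3) and (7). Hence

$$\varepsilon_{t+1}\le\Big(1-\frac at\Big)^2\varepsilon_t+\frac{C^2}{4t^2},\qquad \nu N(h_{t+1})\le\Big|1-\frac at\Big|\,\nu N(h_t)+\frac{a\sigma}t .$$

At $t=n$ the first term on each right side vanishes, because either $a=n$, or $n=1$ and the iterates are zero. This proves the claims for $t=n$.

For $t>n$ we have $0\le1-\frac at\le1-\frac nt\le1-\frac1t$. Induction gives

$$\varepsilon_{t+1}\le\Big(1-\frac nt\Big)\frac{C^2}{4nt}+\frac{C^2}{4t^2}=\frac{C^2}{4nt},\qquad \nu N(h_{t+1})\le\sigma+\frac{1-a/t}{t-1}\,\sigma\le\sigma+\frac\sigma t.\qquad\square$$

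**Lemma 5.3** *For every $t\ge n$,*

$$\mathbb E\|h_{t+1}-h_*\|^2\le\frac{2B}{\mu(b-1)t}.$$

**Proof:** *Step 1: freezing the weights.* Fix $h$, and put

$$\beta=\beta(h),\qquad g=\nu h+\mathbb E_{(x,y)}[l'(h(x),y)\,\beta K_x].$$

We claim that for all $u\in\mathcal H$,

$$\frac\mu2\|u\|^2\le R(h+u)-R(h)-\langle g,u\rangle_\beta\le\frac{\nu+L\kappa}2\|u\|_\beta^2.\tag{9}$$

For the upper bound, expand the right side of $N(h+u)^2\le\|h+u\|_\beta^2$, and apply A1 and (3) to the loss.

For the lower bound, let $\chi(u)$ be the middle expression minus $\frac\mu2\|u\|^2$. It is convex by Lemma 3.1, and $\chi(0)=0$. So $\chi(u)\ge-\chi(-\lambda u)/\lambda$ for $\lambda>0$. By the upper bound this is at least $-\frac\lambda2(\nu+L\kappa)\|u\|_\beta^2$. Letting $\lambda\to0$ proves (9).

Write $\Delta(h)=R(h)-R(h_*)$. Then

$$\frac\mu2\|h-h_*\|^2\le\Delta(h)\le\frac{C_q}{2\mu}\|g\|_\beta^2.\tag{10}$$

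The left inequality is (9) at the minimizer $h_*$, where the upper bound forces $g=0$. For the right inequality, (9) with $u=h_*-h$ and (3) give $\Delta(h)\le\|g\|_\beta\|u\|_\beta-\frac\mu{2C_q}\|u\|_\beta^2$, and we maximize over $\|u\|_\beta$.

*Step 2: one iteration.* Let $t>n$, and take $\beta$ and $g$ at $h=h_t$. We have $h_{t+1}=h_t-\gamma_tv$ with $v=\nu h_t+s_t\beta Z_t$. Given the past, $v$ has mean $g+e$, where

$$e=\mathbb E_{(x,y)}\big[\big(l'(F_t(x),y)-l'(h_t(x),y)\big)\beta K_x\big].$$

Lemma 5.2, together with A1 and Jensen's inequality, gives

$$\mathbb E\|e\|_\beta^2\le\frac{\kappa L^2C^2}{4n(t-1)},\qquad \|v\|_\beta^2\le\Big(\frac{2t-1}{t-1}\Big)^2\sigma^2\le\frac{9t\,\sigma^2}{2(t-1)},$$

where the last inequality uses $t\ge2$. By Young's inequality, (10) and (8),

$$\langle g,g+e\rangle_\beta\ge\frac1q\|g\|_\beta^2-\frac q{4(q-1)}\|e\|_\beta^2\ge\frac b\theta\,\Delta(h_t)-n\|e\|_\beta^2 .$$

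Put $u=-\gamma_tv$ in the upper bound of (9) and take expectations. The three estimates yield

$$\mathbb E\Delta(h_{t+1})\le\Big(1-\frac bt\Big)\mathbb E\Delta(h_t)+\frac B{t(t-1)}.\tag{11}$$

*Step 3: induction.* We show that $\mathbb E\Delta(h_{t+1})\le\frac B{(b-1)t}$ for $t\ge n$. By (10), this proves the lemma.

The expected loss is $\sigma$-Lipschitz and $\|\cdot\|\le N$, so every $h$ satisfies

$$\Delta(h)\le\sigma N(h)+\frac\nu2N(h)^2+\sigma N(h_*)-\frac\nu2N(h_*)^2\le\frac{(\sigma+\nu N(h))^2}{2\nu}.$$

Both $\sigma$ and $\nu N(h_{n+1})$ are at most $a\sigma/n$. Since $b-1<n$, we get $\Delta(h_{n+1})\le2\nu\theta^2\sigma^2/n^2\le\frac B{(b-1)n}$.

For $t>n$ we have $t>b$, so (11) and the induction hypothesis give

$$\mathbb E\Delta(h_{t+1})\le\frac{B\,[(t-b)+(b-1)]}{(b-1)\,t(t-1)}=\frac B{(b-1)t}.\qquad\square$$

## 6 COUNTEREXAMPLES

This section explains our departures from the printed statement. Nothing in it is used in the proof above.

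### 6.1 ONE KERNEL

**The constant $C$.** Li et al print $C=4(\kappa+\phi)^2M^2\theta^2$. Take a one-point input space, $k=\kappa=1$, $l(u,y)=Mu$ and $L=M$. Let $\phi_\omega^2$ equal $\phi$ with probability $1/\phi$ and $0$ otherwise. Fix $\theta\nu=3/2$ and $p,C_q$ with $2\nu'\theta>1$.

Then $F_2$ has variance $\theta^2M^2(\phi-1)$. With the printed $C$, the right side of (1) at $t=1$, divided by $M^2$, tends as $M\to0$ to a limit independent of $\phi$. So (1) fails for large $\phi$ and small $M$.

**Early iterations.** Take $k=\phi_\omega=1$, $l(u,y)=u$, $\nu=1$ and $p=C_q=2$. Given $t$, choose $\theta=2t+1$. Then $F_*=-1$ and

$$|F_{t+1}-F_*|=\prod_{j\le t}\Big|1-\frac\theta j\Big|=\binom{2t}t .$$

The right side of (1) grows only polynomially in $t$, so (1) fails for large $t$.

**Small steps.** At $2\nu'\theta=1$ the constant $Q_1$ is undefined. For $2\nu'\theta<1$ the bound can fail, as follows.

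Let $\nu=\theta=1$ and $\kappa=\phi=M=3$, and put $\delta=1/(64C)$. Given $T$, let $d=32T$ and $L=8\sqrt T$. On the inputs $\{0,\dots,d\}$ define

$$\phi_\omega(0)=1,\qquad\phi_\omega(j)=\delta+\omega(j)\quad(j\ge1),$$

with $\omega$ uniform in $\{\pm1\}^d$. Let $x\in\{1,\dots,d\}$ and $y\in\{\pm2\}$ be uniform and independent, and let $l'(u,y)=y+\min\{1,L\max\{u,0\}\}$.

Here $F_*=0$ and $Q<0$, so $Q_1=0$. Suppose that (1) holds, so that $\mathbb EF_{t+1}(0)^2\le2C^2/t$ for all $t$.

We have $F_{t+1}=\frac1t\sum_{i\le t}w_i\phi_{\omega_i}$, where $w_i=-s_i\phi_{\omega_i}(x_i)$ and $|w_i|\ge\frac12$. Therefore

$$F_{t+1}(x_{t+1})=\delta F_{t+1}(0)+\frac1t\sum_{i\le t}w_i\,\omega_i(x_{t+1}).$$

For $1\le t<T$, three estimates apply:

- The input $x_{t+1}$ repeats an earlier one with probability at most $1/32$.
- If it does not, the signs $\omega_i(x_{t+1})$ are independent of $w_1,\dots,w_t$. By symmetry and the Paley–Zygmund inequality, the last term is then at least $1/(4\sqrt t)$ with probability at least $3/32$.
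- By Chebyshev's inequality, $|\delta F_{t+1}(0)|>1/(8\sqrt t)$ with probability at most $1/32$.

Hence $F_{t+1}(x_{t+1})\ge1/L$ with probability at least $1/32$, and $\mathbb Es_{t+1}\ge1/32$. Since $\mathbb Ew_i=-\delta\,\mathbb Es_i$, we obtain $\mathbb EF_{T+1}(0)\le-\frac{\delta(T-1)}{32T}$. This contradicts (1) for large $T$.

**Observation 1.** *Even for one kernel, none of the three corrections to (1) can be omitted.*

### 6.2 MULTIPLE KERNELS

**The printed A4.** Fix one non-zero block and let another block $h_r$ tend to zero. Then $\psi_r(h)\to\infty$, so no finite $C_q$ works for all tuples.

**The floor.** Without it, the printed algorithm gives weight $1/\psi_r=0$ to a zero block whenever another block is non-zero. It starts at zero and adds to one block at a time. Whatever finite weight is used at the zero tuple, each iterate therefore has at most one non-zero block.

Take $k_r(x,x')=\mathbf 1[x=x'=r]$ with features $\mathbf 1[x=r]$, let $x$ be uniform on $\{1,\dots,m\}$, and let $l(u,y)=u$. Then $F_*$ is non-zero at all $m$ points, while $F_t$ is non-zero at no more than one.

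**The norms.** The printed weights use the RKHS norms of the predictor's components. For a Gaussian kernel on Euclidean space with Fourier features, these components are finite trigonometric sums. A non-zero sum of this kind does not vanish at infinity, so it lies outside the RKHS.

**The factor $m$.** Take $k_r=\phi_\omega=1$, $l(u,y)=u$ and $\theta\nu\in\mathbb Z_+$. For any weights in $[0,1]$, update (5) gives $|F_{t+1}|\le1/\nu$ for $t\ge\theta\nu$. Without the factor $m$ in the norm, the solution of (2) would have $|F_*|=m^{1-1/p}/\nu>1/\nu$.

**Observation 2.** *For $m\ge2$ the printed theorem is vacuous, and weakening A4 alone does not make its conclusion true.*

## 7 CONCLUSION

Treating the kernel weights as minimizers reduces the analysis of triply SGD to the two-sided estimate (9) and the linear recursion (11). This gives the corrected bound of Li et al for any number of kernels, with A4 needed only at the optimum. For several kernels the guarantee applies to the repaired algorithm, whose weights are computed from RKHS norms. We make no claim about weights computed from cheaper estimates of those norms.

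## APPENDIX: COMPARISON OF CONSTANTS

We verify that $4B/(3\mu)\le(b-1)Q^2$. The definition of $Q$, together with $b\ge2\sqrt{b-1}$, gives

$$(b-1)Q^2=2Q_0Q+(1+a)^2\theta^2\sigma^2,\qquad bQ\ge2\max\{Q_0,\theta\sigma\}.$$

We also have $Q_0^2=2\kappa L^2\theta^2C^2$, $Q_0\ge2L\kappa\theta^2\sigma$ and $1/\mu\le2\theta/b$. By (8), $1/(q-1)\le2a-1$. Therefore

$$\begin{aligned}\frac{4B}{3\mu}&=\frac{\theta\kappa L^2C^2}{3\mu}+\frac{3L\kappa\theta^2\sigma^2}{\mu}+\frac{3\theta^2\sigma^2}{q-1}\\&\le\frac{Q_0^2}{3b}+\frac{3Q_0\theta\sigma}{b}+3(2a-1)\theta^2\sigma^2\\&\le\Big(\frac16+\frac32\Big)Q_0Q+(1+a)^2\theta^2\sigma^2\ \le\ (b-1)Q^2,\end{aligned}$$

where we used $(1+a)^2-3(2a-1)=(a-2)^2\ge0$. □
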